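\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\ER}{Erd\H{o}s--R\'enyi }
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cB}{\mathcal B}
\newcommand{\E}{\mathbb E}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\tO}{\widetilde O}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}

\title{Sample Complexity of Correlation Detection\\ under Adaptive Graph Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many vertex pairs must be inspected to detect correlation between two \ER graphs on $n$ vertices. For weak signals, Huang and Yang showed that random induced subgraphs have a sharp threshold at $2n\log n/I$ pairs, where $I$ is the mutual information of two matched edges. We extend their converse, with the same constant, to designs that choose each pair after seeing all earlier answers. We assume that the likelihood ratio of one edge is bounded, and that no vertex lies in more than $n^{1-c}$ inspected pairs, for an arbitrarily small constant $c>0$. We also show that any such design attaining the threshold must inspect two induced subgraphs, up to a vanishing fraction of its pairs.
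\end{abstract}

\tableofcontents

\section{Introduction}

In graph alignment, one observes two networks on the same population and tries to work out which vertices correspond. A question that comes first is whether the networks are related at all. The standard model for both problems goes back to~\cite{PG}.

\begin{definition}[Correlated \ER graphs]
Let $V_1,V_2$ be disjoint sets of size $n$, let $0<p\le1/2$ and $0<\rho<1$, and draw a uniform bijection $\pi^*:V_1\to V_2$. Graphs $\mathbf G_1,\mathbf G_2$ on $V_1,V_2$ have law $\mathcal G(n,p,\rho)$ if, given $\pi^*$, the pairs of edge indicators $(\mathbf G_1(e),\mathbf G_2(\pi^*e))$ are independent over $e$, with means $p$ and correlation $\rho$.
\end{definition}

The two hypotheses are:
\begin{itemize}
\item $\mathcal H_0$: the graphs are independent with law $\mathcal G(n,p)$;
\item $\mathcal H_1$: the pair has law $\mathcal G(n,p,\rho)$.
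\end{itemize}
Let $I$ be the mutual information of two matched edge indicators. Their likelihood ratio has maximum $1+\gamma$, where $\gamma\triangleq\rho(1-p)/p$.

\subsection{Adaptive graph sampling}

Huang and Yang~\cite{HY} treat the case in which one sees a uniformly chosen induced subgraph on $s$ vertices of each graph. Write $p=n^{-a+o(1)}$ and $\gamma=n^{b+o(1)}$. Their main theorem says that the total variation distance between the hypotheses passes from $o(1)$ to $1-o(1)$ at
\begin{equation}\label{eq:HY}
s^2=(C+o(1))\frac{n\log n}{I}.
\end{equation}
Here $C=2$ in the weak-signal regime $b\le0$, $a-b<1/2$. In the strong-signal regime $0<b\le a$, $2a-b<1$, the constant is given by a densest-subgraph function.

The two subgraphs contain $s(s-1)$ vertex pairs in total. When each pair has a cost, as in protein interaction experiments, one would like to know whether this budget could be spent better. For instance, one could follow the edges found so far, or concentrate on promising partial matches.

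\begin{definition}[Sampling design]
A \emph{design} $\cD$ with \emph{budget} $q$ inspects at most $q$ vertex pairs, one at a time, and learns whether each is an edge. Each pair may lie in either graph, and may depend on a random seed and on all earlier answers. The inspected pairs form graphs $\Gamma_1$ on $V_1$ and $\Gamma_2$ on $V_2$. We write $\cQ_\cD$ and $\cP_\cD$ for the laws of the transcript, seed included, under $\mathcal H_0$ and $\mathcal H_1$.
\end{definition}

\subsection{Main results}

Fix constants $c>0$ and $\gamma_0<\infty$, and assume that
\begin{equation}\label{eq:ass}
\gamma\le\gamma_0,\qquad \rho\ge n^{-1/2+2c}.
\end{equation}
Since $c$ is arbitrary, this covers the whole weak-signal regime except the sequences with $b=0$ and unbounded $\gamma$. In particular, it covers all fixed $p$ and $\rho$. A design is \emph{admissible} if $\Gamma_1$ and $\Gamma_2$ always have maximum degree at most $n^{1-c}$. For example, a design is admissible if it touches at most $n^{1-c}$ vertices of each graph, however it selects them.

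\begin{theorem}\label{thm:main}
Assume~\eqref{eq:ass} and fix $\delta>0$. With the supremum taken over admissible designs with budget $q$,
\[
\sup_\cD\TV(\cP_\cD,\cQ_\cD)=
\begin{cases}
1-o(1),& q\ge(2+\delta)\,n\log n/I,\\
o(1),& q\le(2-\delta)\,n\log n/I.
\end{cases}
\]
\end{theorem}

The first line follows from~\cite{HY}. The second line is new, and is a case of the following converse. Let $\lambda(\Gamma)$ be the spectral radius of $\Gamma$.

\begin{theorem}\label{thm:spec}
Assume~\eqref{eq:ass} and fix $\delta\in(0,1)$ and $K\ge1$. Let $\cD$ be an admissible design with budget $Kn\log n/I$ that always satisfies
\[
\lambda(\Gamma_1)\lambda(\Gamma_2)\le(2-\delta)\,n\log n/I.
\]
Then $\TV(\cP_\cD,\cQ_\cD)=o(1)$.
\end{theorem}

Under~\eqref{eq:ass}, the converse in~\eqref{eq:HY} is the special case in which $\Gamma_1$ and $\Gamma_2$ are cliques of equal size chosen in advance. The spectral form also identifies the optimal designs.

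\begin{corollary}\label{cor}
Assume~\eqref{eq:ass}. Suppose that an admissible design with budget $(2+o(1))n\log n/I$ has $\TV(\cP_\cD,\cQ_\cD)\to1$. Then, with probability $1-o(1)$ under either hypothesis, each $\Gamma_i$ differs in $o(n\log n/I)$ pairs from a clique on $(1+o(1))\sqrt{2n\log n/I}$ vertices.
\end{corollary}

The proof in~\cite{HY} uses the fixed design twice. The matched pairs seen in both graphs form a clique of known size, and the second moment factors over edge orbits. Neither fact survives adaptivity. A design that has learned something about $\pi^*$ can see more matched pairs, and so learn more. We break this circle with a stopping time, and we replace the second moment by an inequality for many replicas.

\begin{remark}[Scope]
We prove no converse for unbounded $\gamma$. We also do not know whether the degree bound is needed when $\gamma$ is bounded. The two restrictions cannot both be dropped: Proposition~\ref{prop:sparse} gives strong signals for which an adaptive design beats~\eqref{eq:HY} by a power of $n$.
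\end{remark}

\subsection{Related work}

\emph{Information-theoretic results.} The sharp detection thresholds under full observation are due to Wu, Xu and Yu~\cite{WXY} and Ding and Du~\cite{DD}. Induced-subgraph sampling was studied for Gaussian weights in~\cite{HYG} and for \ER graphs in~\cite{HY}. The latter is the closest work to ours, and our truncation by information density is modelled on it.

\emph{Query models.} Edge queries have been studied for finding cliques~\cite{FGNRT} and for detecting planted subgraphs~\cite{RS,HMP,Hul}. Fischer and Matsliah~\cite{FM} proved that testing isomorphism of two unknown dense graphs takes $\Omega(n)$ queries. A common route to such bounds is to show that the queries miss the planted structure. At our threshold, a design can already see on the order of $(\log n/I)^2$ matched pairs, so that route is closed.

\emph{Techniques.} Using many nearly orthogonal replicas to improve concentration is an idea of Subag~\cite{Sub} from spin glass theory. Conditioning on an extremal set to obtain a spread measure is familiar from work on sunflowers~\cite{ALWZ}. We also use the theorem of Frankston, Kahn, Narayanan and Park~\cite{FKNP}, and a symmetrization argument for random submatrices in the spirit of~\cite{RV}.

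\subsection{Notation}

Implied constants may depend on all fixed parameters, and $\tO$ also hides powers of $\log n$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. We write $(n)_k$ for the falling factorial.

A \emph{slot} is an unordered pair of vertices of the same graph. A \emph{partial alignment} is a subset $\phi$ of $\Omega\triangleq V_1\times V_2$ in which no vertex occurs twice. A bijection $\pi$ is a partial alignment of size $n$. It pairs each slot $x$ with a slot $\pi x$ of the other graph. We write $\nu_\phi$ for the uniform law on bijections containing $\phi$, and $H_\phi$ for the set of slots with both ends covered by $\phi$.

\section{Information density under adaptive sampling}\label{sec:density}

Fix a design as in Theorem~\ref{thm:spec}. By conditioning on its seed, we may take it to be deterministic, and we drop it from the notation. Put
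\[
r\triangleq\log n/I,\qquad d\triangleq n^{1-c},\qquad q\triangleq\lfloor Knr\rfloor .
\]
The design inspects distinct slots $x_1,\dots,x_q$; if it stops early, the remaining steps are void. Let $t(x)$ be the time at which $x$ is inspected, or $\infty$ if it never is.

Let $\xi_x$ be the edge indicator of $x$, standardized to mean $0$ and variance $1$, so that $|\xi_x|\le p^{-1/2}$. The likelihood ratio of two matched slots is $\ell=1+\rho\xi_x\xi_{\pi x}$. It satisfies $\ell>0$ and $|\ell-1|\le\gamma$. Since $z\log z-z+1\asymp(z-1)^2$ on $(0,1+\gamma_0]$, we have $I\asymp\rho^2$. Together with $I\le\log2$ and~\eqref{eq:ass}, this gives
\begin{equation}\label{eq:sizes}
\log n\le r=\tO(n^{1-4c}),\qquad \rho^2r\asymp\log n,\qquad p^2r\gtrsim\log n,\qquad pd\ge1 .
\end{equation}

Two elements $(u,v),(u',v')$ of $\Omega$ form a \emph{collision} once both $uu'$ and $vv'$ have been inspected. For a partial alignment $\phi$, let $L_t(\phi)$ be the product of $1+\rho\xi_{uu'}\xi_{vv'}$ over the collisions in $\phi$ at time $t$. This is a $\cQ$-martingale, and $\log L_t(\phi)/|\phi|$ is the information density of $\phi$. A transcript is a cylinder event. Hence, given $\pi^*=\pi$, the transcript up to time $t$ has density $L_t(\pi)$ with respect to $\cQ$.

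We now fix constants. Let $\beta\in(0,1)$ be an error probability, and choose an integer $j>3/c$ with
\begin{equation}\label{eq:j}
(3K^2/\beta)^{1/(2j)}(2-\delta)\le2-0.9\delta .
\end{equation}
For $\theta>0$ let $C_\theta\triangleq\theta(1+\theta)(1+\gamma_0)^\theta$. Set
\[
\eta\triangleq\frac{c}{40j},\qquad k_1\triangleq\frac{r}{C_{3/\eta}},\qquad k_0\triangleq\Big\lfloor\frac{\delta k_1}{8}\Big\rfloor,\qquad
g(k)\triangleq\begin{cases}\eta k,&k\le k_1,\\(1-\delta/4)k,&k>k_1.\end{cases}
\]
Then $k_0\asymp k_1\asymp r$. Considering the cases $k+l\le k_1$ and $k+l>k_1$ separately gives
\begin{equation}\label{eq:g}
g(k+l)\le\eta k+(1-\delta/8)l\qquad(k\le k_0,\ l\ge0).
\end{equation}

\begin{definition}
Let $K_0$ be a constant. A bijection $\pi$ is \emph{alive} at time $t$ if, at every time $t'\le t$, it contains at most $K_0r^2$ collisions and satisfies
\[
L_{t'}(\pi)\le n^{K_0r},\qquad L_{t'}(\phi)\le n^{g(|\phi|)}\quad\text{for all }\phi\subseteq\pi .
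\]
The \emph{pinned likelihood} of $\phi$ is $\Lambda_t(\phi)\triangleq\E_{\nu_\phi}[L_t(\pi)\one\{\pi\text{ is alive at time }t\}]$.
\end{definition}

Note that $\Lambda_t(\phi)\le n^{K_0r}$, and that $\Lambda_t(\phi)>0$ implies $L_t(\phi)\le n^{g(|\phi|)}$. Define the stopping time
\[
\sigma\triangleq\inf\{t\le q:\ \Lambda_t(\phi)>L_t(\phi)+1/\log n\ \text{ for some $\phi$ with }|\phi|\le2j\}.
\]
Clearly $\sigma\ge1$. Before time $\sigma$, the design has almost no evidence for a small partial alignment beyond the collisions inside it. The next proposition, proved in Appendix~\ref{app:A}, says that such a design cannot reach a high information density.

\begin{proposition}\label{prop:density}
If $K_0$ is large enough in terms of $c,\gamma_0,\delta,K,\beta$, then
\[
\cP(\pi^*\text{ is alive at time }\sigma\wedge q)\ge1-4\beta-o(1).
\]
\end{proposition}

\section{Information-theoretic lower bounds}

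The other half of the argument shows that bijections of low information density cannot supply such evidence.

\begin{proposition}\label{prop:pinned}
For every constant $K_0$, we have $\cQ(\sigma\le q)=o(1)$.
\end{proposition}

\subsection{A replica inequality}

Let $H$ be a set of slots, regarded as revealed at time $0$. Put $\chi_i(\pi)\triangleq\xi_{\pi x_i}$ if $x_i\notin H$ and $\pi x_i\in H\cup\{x_1,\dots,x_{i-1}\}$, and $\chi_i(\pi)\triangleq0$ otherwise. For a law $\mu$ on bijections, define
\[
L^H_t(\pi)\triangleq\prod_{i\le t}\big(1+\rho\xi_{x_i}\chi_i(\pi)\big),\qquad
B_t(\mu)\triangleq\rho^2\sum_{i\le t}(\E_\mu\chi_i)^2,\qquad
h_t(\mu)\triangleq\max_{i\le t}\mu(\chi_i\ne0).
\]
We call $B_t$ the \emph{drift}. If $H=H_\phi$ and $\pi\supseteq\phi$, then $L_t(\pi)=L_t(\phi)L_t^H(\pi)$.

\begin{lemma}\label{lem:replica}
Fix $H$, a law $\nu$ on bijections, an integer $m\ge2$ and $y>0$. With $\cQ$-probability at least $1-e^{-y}$, the following holds for all $t$ and all $[0,1]$-valued functions $f$ at once. If $R=\E_\nu[fL^H_t]>0$ and $\mathrm d\mu=R^{-1}fL^H_t\,\mathrm d\nu$, then
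\[
\log R\le y/m+m\big(1+\gamma h_t(\mu)\big)^mB_t(\mu).
\]
\end{lemma}

\begin{proof}
Let $\xi$ be a fresh standardized indicator, and put $\Delta_i=\E_\xi\prod_{l\le m}(1+\rho\xi\chi_i(\pi_l))$. With the answers on $H$ added to the filtration,
\[
M_t=\E_{\nu^{\otimes m}}\Big[\prod_{l\le m}L_t^H(\pi_l)\Big/\prod_{i\le t}\Delta_i\Big]
\]
is a positive $\cQ$-martingale of mean one. So $\max_tM_t\le e^y$ with probability at least $1-e^{-y}$. Since $f\le1$, two uses of Jensen's inequality give
\[
M_t\ge R^m\,\E_{\mu^{\otimes m}}\prod_{i\le t}\Delta_i^{-1}\ge R^m\exp\Big(-\sum_{i\le t}\log\E_{\mu^{\otimes m}}\Delta_i\Big).
\]
Here $\E_{\mu^{\otimes m}}\Delta_i=\E_\xi(1+z)^m$, where $z=\rho\xi\,\E_\mu\chi_i$ has mean zero and $|z|\le\gamma h_t(\mu)$. By Taylor's theorem, this is at most $1+m^2(1+\gamma h_t(\mu))^m\rho^2(\E_\mu\chi_i)^2$.
\end{proof}

\subsection{Drift of spread measures}

The next lemma holds for all $\phi$ and $\mu$ at once, so both may depend on the transcript. Its proof is in Appendix~\ref{app:B}.

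\begin{lemma}\label{lem:drift}
With $\cQ$-probability $1-o(1)$, the following holds. Let $t\le q$, $|\phi|\le r\log n$ and $H=H_\phi$. Let $\mu$ have density at most $\exp(r\log^2n)$ with respect to $\nu_\phi$.
\begin{enumerate}
\item[(i)] If $\mu(w\in\pi)\le\kappa$ for all $w\notin\phi$, then $B_t(\mu)=\tO(r^{3/4}+\kappa r)$.
\item[(ii)] We have $B_t(\mu)+h_t(\mu)=\tO(n^{-c/2})$ provided that
\begin{equation}\label{eq:spread}
\mu(\psi\subseteq\pi)\le n^{(-1+c/2)|\psi|}\quad\text{for all }\psi\subseteq\Omega\setminus\phi\text{ with }|\psi|\le k_0/2 .
\end{equation}
\end{enumerate}
\end{lemma}

\subsection{Lower bound analysis via pinned likelihoods}

\begin{proof}[Proof of Proposition~\ref{prop:pinned}]
Apply Lemma~\ref{lem:replica} to every $\phi$, with $H=H_\phi$, $\nu=\nu_\phi$ and $y=3(|\phi|+1)\log n$. Do this for both $m=\lceil\sqrt{\log n}\,\rceil$ and $m=\lceil\log^3n\rceil$. There are at most $n^{2k}$ partial alignments of size $k$. So all these conclusions, and that of Lemma~\ref{lem:drift}, hold with probability $1-o(1)$. Work on this event. Fix $t\le q$ and omit it from the notation.

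Take $f$ to be the indicator of being alive. Then $\Lambda(\phi)=L(\phi)R$, and we call the resulting law $\mu_\phi$. If $\psi$ is disjoint from $\phi$ and $\phi\cup\psi$ is a partial alignment, then
\begin{equation}\label{eq:ratio}
\mu_\phi(\psi\subseteq\pi)=\frac{\Lambda(\phi\cup\psi)}{(n-|\phi|)_{|\psi|}\,\Lambda(\phi)} .
\end{equation}
If $\Lambda(\phi)\ge1/\log n$, then $\mu_\phi$ has density at most $n^{K_0r}\log n$, which Lemma~\ref{lem:drift} allows. If in addition $|\phi|\le k_0$ and $\mu_\phi$ satisfies~\eqref{eq:spread}, the choice $m=\lceil\log^3n\rceil$ gives
\begin{equation}\label{eq:fine}
\Lambda(\phi)\le L(\phi)\exp\big(4(|\phi|+1)/\log^2n\big).
\end{equation}

\emph{Step 1: $\Lambda(\phi)\le n^{2\eta k_0}$ whenever $|\phi|\le k_0$.} We may assume $\Lambda(\phi)\ge1$. By passing to subsequences, we may also assume that either $r\ge n^{c'}$ for a constant $c'>0$, or $r=n^{o(1)}$.

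Suppose first that $r\ge n^{c'}$. Choose $\phi'\supseteq\phi$ to maximize $\Lambda(\phi')n^{-(1-\delta/8)|\phi'\setminus\phi|}$. The maximum is at least $1$, so $\Lambda(\phi')\ge1$ and $|\phi'|=O(r)$. By maximality and~\eqref{eq:ratio}, Lemma~\ref{lem:drift}(i) applies to $\mu_{\phi'}$ with $\kappa=2n^{-\delta/8}$. The drift is therefore smaller than $r$ by a power of $n$. The choice $m=\lceil\sqrt{\log n}\,\rceil$ now gives $\Lambda(\phi')\le L(\phi')n^{o(r)}\le n^{g(|\phi'|)+o(r)}$. By maximality and~\eqref{eq:g}, we get $\Lambda(\phi)\le n^{\eta k_0+o(r)}$.

Suppose next that $r=n^{o(1)}$. Let $\mathcal C(\pi)\subseteq V_1\cup V_2$ be the set of vertices occurring in collisions of $\pi$. For a set $U$ of vertices not covered by $\phi$, put
\[
\Lambda^U=\E_{\nu_\phi}[L(\pi)\one\{\pi\text{ alive},\ U\subseteq\mathcal C(\pi)\}].
\]
Fix a constant $\zeta\in(0,c/10]$ with $10\zeta K_0r/c\le\eta k_0/2$, and choose $U$ to maximize $n^{\zeta|U|}\Lambda^U$. The maximum is at least $\Lambda(\phi)\ge1$, so $|U|\le4K_0r^2=n^{o(1)}$.

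We claim that $\nu_\phi(U\subseteq\mathcal C(\pi))\le n^{-c|U|/5}$. Let $\psi\supseteq\phi$ have size $n^{o(1)}$, and let $u\in U$ be a vertex it does not cover. If $\pi\supseteq\psi$ and $u\in\mathcal C(\pi)$, then $\pi$ contains an extension of $\psi$ by one or two elements that has a collision at $u$. The $\nu_\psi$-probabilities of these extensions sum to at most
\[
|\psi|\,d\,(2/n)+2qd\,(2/n)^2=n^{-c+o(1)}.
\]
Each extension covers at most four new vertices, so we can iterate at least $|U|/4$ times. This proves the claim. It follows that $1\le n^{K_0r-(c/5-\zeta)|U|}$, and hence $|U|\le10K_0r/c$.

Let $\bar U$ consist of $U$ and the vertices of $\phi$. Let $H$ be the set of slots inside $\bar U$ inspected by time $t$, and put $\psi_\pi=\pi\cap(\bar U\times\bar U)$. Then $L(\pi)=L(\psi_\pi)L^H(\pi)$. Let $\nu$ be the law proportional to $n^{g(|\psi_\pi|)}\nu_\phi$. By~\eqref{eq:g}, its normalizing constant is at most
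\[
n^{\eta k_0}\sum_{l\ge0}\big(2|U|^2n^{-\delta/8}\big)^l\le2n^{\eta k_0}.
\]
There are only $e^{O(r^2)}$ possible triples $(\phi,U,H)$. So we may assume that Lemma~\ref{lem:replica} holds for all of them with $m=y=\lceil r^3\rceil$. Apply it with
\[
f=\one\{\pi\text{ alive},\ U\subseteq\mathcal C(\pi)\}\,L(\psi_\pi)\,n^{-g(|\psi_\pi|)}\le1 .
\]
By the maximality of $U$, each vertex outside $\bar U$ lies in $\mathcal C(\pi)$ with $\mu$-probability at most $n^{-\zeta}$. Every inspected slot outside $H$ has such a vertex as an end, so $h(\mu)\le n^{-\zeta}$. Hence
\[
B(\mu)\le\rho^2p^{-1}h(\mu)\sum_i\mu(\chi_i\ne0)=O(n^{-\zeta}r^2).
\]
As $m=n^{o(1)}$, the lemma gives $R\le e^2$. Thus $\Lambda(\phi)\le n^{\zeta|U|}\Lambda^U\le2e^2n^{3\eta k_0/2}$, which completes Step~1.

\emph{Step 2: $\Lambda(\phi)\le2n^{5\eta|\phi|}$ whenever $|\phi|\le k_0$.} Let $\phi$ maximize $\Lambda(\phi)n^{-5\eta|\phi|}$ over $|\phi|\le k_0$, and suppose that the maximum exceeds $2$. Step~1 gives $|\phi|\le2k_0/5$. For $|\psi|\le k_0/2$, maximality and~\eqref{eq:ratio} then give $\mu_\phi(\psi\subseteq\pi)\le(2n^{5\eta-1})^{|\psi|}$. So~\eqref{eq:spread} holds. Now~\eqref{eq:fine} and $L(\phi)\le n^{\eta|\phi|}$ show that the maximum is below $2$, a contradiction.

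\emph{Step 3.} Let $|\phi|\le2j$ and $\Lambda(\phi)\ge1/\log n$. For $1\le|\psi|\le k_0/2$, Step~2 and~\eqref{eq:ratio} give
\[
\mu_\phi(\psi\subseteq\pi)\le2n^{10\eta j}\log n\cdot(2n^{5\eta-1})^{|\psi|}.
\]
Since $10\eta j=c/4$ and $5\eta\le c/8$, condition~\eqref{eq:spread} holds. As $L(\phi)\le(1+\gamma_0)^{2j^2}$, inequality~\eqref{eq:fine} yields $\Lambda(\phi)\le L(\phi)+1/\log n$. The same bound is trivial if $\Lambda(\phi)<1/\log n$. Since $t$ was arbitrary, $\sigma>q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spec}]
By Proposition~\ref{prop:density}, every set $\cE$ of transcripts satisfies
\[
\cP(\cE)\le4\beta+o(1)+\E_\cQ[\Lambda_\sigma(\emptyset)\one\{\sigma\le q\}]+\E_\cQ[\Lambda_q(\emptyset)\one\{\sigma>q\}\one_\cE].
\]
We have $\Lambda_\sigma(\emptyset)\le(1+\gamma_0)\Lambda_{\sigma-1}(\emptyset)\le2(1+\gamma_0)$. So the first expectation is $o(1)$ by Proposition~\ref{prop:pinned}. The second is at most $\cQ(\cE)+1/\log n$. Hence $\TV(\cP,\cQ)\le4\beta+o(1)$, and $\beta$ is arbitrary.
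\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, lower bound]
A graph with $|\Gamma|$ edges has $\lambda(\Gamma)^2\le2|\Gamma|$. Therefore
\begin{equation}\label{eq:amgm}
\lambda(\Gamma_1)\lambda(\Gamma_2)\le2\sqrt{|\Gamma_1||\Gamma_2|}\le|\Gamma_1|+|\Gamma_2| .
\end{equation}
So Theorem~\ref{thm:spec} applies to every sequence of admissible designs with budget $(2-\delta)nr$.
\end{proof}

\section{Information-theoretic upper bounds}

\subsection{Optimal designs for weak signals}

\begin{proof}[Proof of Theorem~\ref{thm:main}, upper bound]
Sample induced subgraphs on $s=\lceil\sqrt{(2+\delta/2)nr}\,\rceil$ vertices. This design is within budget, and it is admissible by~\eqref{eq:sizes}. Along any subsequence on which the exponents $a,b$ exist, \eqref{eq:ass} gives $b\le0$ and $a-b<1/2$. So $\TV\to1$ by~\cite[Theorem 1]{HY}, as stated in~\eqref{eq:HY}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
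Fix $\delta\in(0,1)$, and let $\cE$ be the event $\lambda(\Gamma_1)\lambda(\Gamma_2)\le(2-\delta)nr$. Stop the design just before a step that would violate this bound. The transcripts in $\cE$ are unchanged. By Theorem~\ref{thm:spec}, the restrictions of $\cP_\cD$ and $\cQ_\cD$ to $\cE$ therefore differ by $o(1)$ in total variation. They are also asymptotically singular, so both have mass $o(1)$. Let $\delta\to0$ slowly. By~\eqref{eq:amgm}, with probability $1-o(1)$ both $\lambda(\Gamma_i)^2$ and $2|\Gamma_i|$ equal $(2+o(1))nr$.

Let $A$ be the adjacency matrix of $\Gamma_i$ and $\lambda=\lambda(\Gamma_i)$. Let $z\ge0$ be a leading eigenvector with $\|z\|^2=\lambda$. Then $\|A-zz^\top\|_F^2=2|\Gamma_i|-\lambda^2=o(\lambda^2)$. Draw $u,u',u''$ independently with probabilities $z_u^2/\lambda$. The last estimate says that $\E(A_{uu'}/(z_uz_{u'})-1)^2=o(1)$. So with high probability $A_{uu'}=1$ and $z_uz_{u'}=1+o(1)$, and hence
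\[
z_u^2=(z_uz_{u'})(z_uz_{u''})/(z_{u'}z_{u''})=1+o(1).
\]
The vertices with $z_u=1+o(1)$ thus number $(1+o(1))\lambda$ and span $(1-o(1))\lambda^2/2$ edges.
\end{proof}

\subsection{Adaptive sampling for strong signals}

The following example uses the neighbor-degree signature of~\cite{CP}. For its parameters, the threshold~\eqref{eq:HY} is $n^{1+a+o(1)}$, and $5/2-a<1+a$.

\begin{proposition}\label{prop:sparse}
Let $p=n^{-a}$ with $3/4<a<1$, and let $\rho\ge1-1/n$. There is a design, not admissible, with budget $n^{5/2-a+o(1)}$ and $\TV(\cP_\cD,\cQ_\cD)\to1$.
\end{proposition}

\begin{proof}
Choose $\lceil\sqrt n\log n\rceil$ random roots in each graph and inspect all slots at each root. Discard the roots with degree outside $[np/2,2np]$. Inspect all slots at the neighbors of the remaining roots. For each neighbor of a root, count its edges that leave the root's closed neighborhood. The multiset of these counts is the root's signature. Reject $\mathcal H_0$ if two roots in different graphs have the same signature.

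Under $\mathcal H_1$, with high probability $\pi^*$ matches some root to a root. The first such root has degree in $[np/2,2np]$ with high probability. The expected number of slots at it or its neighbors that disagree with their partners is $O((np)^2(1-\rho))=o(1)$. So the test rejects.

Under $\mathcal H_0$, condition on the neighbors of a root. The counts are then at least $np/2$ i.i.d.\ binomial variables whose atoms have mass $o(1)$. For fixed $k$, split their range into $k$ intervals of mass at least $1/(2k)$. The resulting multinomial vector has atoms of mass $O((np)^{-(k-1)/2})$, which is below $n^{-2}$ for large $k$. A union bound over the $O(n\log^2n)$ pairs of roots finishes the proof.
\end{proof}

\section{Discussion}

\emph{The sharp constant.} For bounded $\gamma$, the constant $2$ of~\cite{HY} is shared by the whole class of admissible designs. What a design needs is a large product $\lambda(\Gamma_1)\lambda(\Gamma_2)$, and two equal cliques are the cheapest way to obtain it.

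\emph{The degree bound.} Suppose that a pinned vertex has nearly all of its slots inspected. Then a slot at its partner is almost certain to collide, and $h_t$ in Lemma~\ref{lem:drift} is no longer small. This is the main obstacle to removing the degree bound.

\emph{Strong signals.} For $b>0$, a single common edge carries information of order $\log n$, so our truncation on small sets fails. The adaptive threshold in that regime remains open.

\appendix

\section{Proof of Proposition~\ref{prop:density}}\label{app:A}

Consider a collision whose earlier and later answers are $\xi'$ and $\xi''$. Its \emph{weight} is
\[
\omega\triangleq I^{-1}\E_\xi[(1+\rho\xi'\xi)\log(1+\rho\xi'\xi)],
\]
where $\xi$ is a fresh standardized indicator. Thus $I\omega$ is the information expected from the later answer. As a function of a standardized indicator $\xi'$, the weight has mean one. Also $0\le\omega\le\rho^2\xi'^2/I=O(1/p)$.

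\subsection{Estimates under the null hypothesis}

Define symmetric matrices $A,W,W',G,F$ indexed by $\Omega$. At a pair that forms a collision by time $q$, their entries are, in order,
\[
1,\qquad\omega,\qquad\omega(1+\rho\xi'\xi''),\qquad\rho\xi'\xi'',\qquad\xi'' .
\]
All other entries are zero. Let $A_i$ be the adjacency matrix of $\Gamma_i$, and let $\Xi_i$ have entries $\xi_x\one\{x\in\Gamma_i\}$. Then $A=A_1\otimes A_2$ and $G=\rho\,\Xi_1\otimes\Xi_2$. Let $d_t(u)$ be the number of slots at $u$ inspected by time $t$.

With $\cQ$-probability at least $1-n^{-7j}$, for all $u$ and $t$,
\begin{equation}\label{eq:reg}
\|\Xi_i\|=\tO(\sqrt d),\qquad\|F\|=\tO(\sqrt{dq}),\qquad\sum_{x\ni u,\ t(x)\le t}(1+\xi_x^2)=O(d_t(u)+r).
\end{equation}
The first two bounds follow from Lemma~\ref{lem:freedman} and $pd\ge1$. For $\Xi_i$, the coefficient of an answer is the adjacency matrix of its slot, and the squares of these matrices sum to the degree matrix. For $F$, that coefficient is tensored with the current adjacency matrix on the other side, whose norm is at most $\sqrt{2q}$. For the third bound, the successive answers at $u$ are i.i.d. The first $k$ of them contain more than $2pk+y$ edges with probability at most $e^{-y}$, and $p^{-1}\log n=O(r)$.

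Assume~\eqref{eq:reg}, and let $M\in\{W,W'\}$. The entry of $M$ at a collision is a function of $(\xi',\xi'')$ with mean one and second moment $O(1/p)$. It therefore equals $1+b_1\xi'+b_2\xi''+b_3\xi'\xi''$ with $b_i=O(p^{-1/2})$. The matrix with entries $\xi'$ is $\Xi_1\otimes A_2+A_1\otimes\Xi_2-F$. Hence
\[
\|M-A\|=\tO(\sqrt{dq/p})=\tO(n^{-c/2})\,nr .
\]
Since $|\Omega|=n^2$ and $j>3/c$, the Schatten $2j$-norm of $M-A$ is $o(nr)$. By hypothesis, $\|A\|\le(2-\delta)nr$ and $\|A\|_F\le Knr$. So
\begin{equation}\label{eq:trace}
\|M\|=O(nr),\qquad \tr M^{2j}\le(1+o(1))K^2\big((2-\delta)nr\big)^{2j}.
\end{equation}

Let $\epsilon>0$ be a small constant, chosen last. For $w=(u,v)$, put
\[
D_t(w)\triangleq(d_t(u)+r)(d_t(v)+r),\qquad\Omega_t\triangleq\{w:D_t(w)\ge\epsilon nr\}.
\]
The set $\Omega_t$ increases with $t$ and is known before the $t$-th answer. We have $\sum_wD_q(w)=O((nr)^2)$, so $|\Omega_q|=O(nr/\epsilon)$. Each collision has $1+\omega=O((1+\xi'^2)(1+\xi''^2))$. By~\eqref{eq:reg}, therefore,
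\begin{equation}\label{eq:row}
\sum_{\text{collisions at $w$ by time $t$}}(1+\omega)=O(D_t(w)).
\end{equation}

We also need a counting estimate. With indices modulo $2j$, we claim that
\begin{equation}\label{eq:count}
\sum_{w_1,\dots,w_{2j}\in\Omega_q}\ \prod_iW'(w_i,w_{i+1})\prod_{\{i,l\}\text{ not consecutive}}\big(1+G(w_i,w_l)\big)\le\tr W'^{2j}+o((nr)^{2j}).
\end{equation}
Restrict all matrices to $\Omega_q$, and replace the factors $1+G$ by $1$ one at a time. To bound the error from the factor $\{i,l\}$, fix all variables except $w_i$ and $w_l$. The other factors $1+G$ are bounded, and each involves at most one of these two variables. So the sum over $w_i,w_l$ has absolute value
\[
O(\|G\|)\,X(w_{i-1},w_{i+1})\,X(w_{l-1},w_{l+1}),\qquad X(w,w'')\triangleq\Big(\sum_{w'}W'(w,w')^2W'(w',w'')^2\Big)^{1/2}.
\]
Summing over the other variables gives the trace of a product of two copies of $X$ and $2j-4$ copies of $W'$. The error is thus $O(\|G\|\|X\|_F^2\|W'\|^{2j-4})$. The entries of $W'$ are nonnegative and $O(1/p)$, so
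\[
\|X\|_F^2=O(p^{-2})\|W'\one\|^2=O(p^{-2})\|W'\|^2|\Omega_q|=O(p^{-2}(nr)^3).
\]
With $\|G\|=\tO(d)$, the error is $\tO(d/(np^2r))(nr)^{2j}$. This proves~\eqref{eq:count}.

\subsection{Collision weights under the alternative}

Let $\tau$ be the first time at which $\pi^*$ is not alive, and put $t_*=\min\{q,\sigma-1,\tau-1\}$. Let $|\phi|\le2j$, and let $Y_t\ge0$ be nondecreasing and adapted to the transcript. Write $Y_{-1}=0$. Then
\begin{align}
\E_\cP[\one\{\phi\subseteq\pi^*\}Y_{t_*}]
&=\frac1{(n)_{|\phi|}}\sum_{t=0}^q\E_\cQ\big[(Y_t-Y_{t-1})\one\{t<\sigma\}\Lambda_t(\phi)\big]\notag\\
&\le\frac1{(n)_{|\phi|}}\,\E_\cQ\big[Y_q\,(L_q(\phi)+1/\log n)\big].\label{eq:transfer}
\end{align}
The inequality uses the definition of $\sigma$ and the martingale property of $L_t(\phi)$.

A collision formed at time $t$ is \emph{early at} its end $w$ if $w\notin\Omega_t$. It is \emph{late} if both ends lie in $\Omega_t$, and \emph{early} otherwise. Define four statistics of $\pi^*$ at time $t_*$.
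\begin{itemize}
\item $N_1=|\pi^*\cap\Omega_{t_*}|$.
\item $N_2$ is the sum of $1+\omega$ over the collisions in $\pi^*$.
\item $N_3$ is the sum, over $w\in\pi^*$ and ordered pairs of distinct collisions in $\pi^*$ that are early at $w$, of the product of the two weights.
\item $N_4$ is the sum, over sequences of $2j$ distinct elements of $\pi^*$ that form a cycle of late collisions, of the product of the $2j$ weights.
\end{itemize}
Apply~\eqref{eq:transfer} to each term, and note that $L_q(\phi)=O(1)$. Each sum under $\cQ$ is always $O(n^{5j})$, so the failure of~\eqref{eq:reg} contributes $o(1)$. By~\eqref{eq:row}, the collisions early at $w$ have total weight $O(\min\{\epsilon nr,D_q(w)\})$, whose square is $O(\epsilon nrD_q(w))$. For $N_4$ we use~\eqref{eq:trace} and~\eqref{eq:count}. We obtain
\[
\E N_1\le Cr/\epsilon,\quad \E N_2\le Cr^2,\quad \E N_3\le C\epsilon r^3,\quad \E N_4\le(1+o(1))K^2((2-\delta)r)^{2j},
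\]
where $C$ depends on neither $K_0$ nor $\epsilon$. By Markov's inequality, with probability at least $1-4\beta$ each $N_i$ is at most $1/\beta$ times its bound. Assume this from now on.

Let $M$ be the matrix of weights of late collisions on $\pi^*\cap\Omega_{t_*}$ at time $t_*$, and let $\lambda=\|M\|$. A closed walk that repeats a vertex $w$ splits into two closed walks at $w$, each of length at least two. Also $(M^l)_{ww}\le\lambda^{l-2}(M^2)_{ww}$ for $l\ge2$. Thus
\[
\lambda^{2j}\le\tr M^{2j}\le N_4+4j^2\lambda^{2j-4}\sum_w(M^2)_{ww}^2 .
\]
By~\eqref{eq:sizes}, the last sum is $O(p^{-2})\|M\one\|^2=O(p^{-2}\lambda^2N_1)=o(r^2)\lambda^2$. With~\eqref{eq:j}, this gives $\lambda\le(2-0.9\delta)r$. So the late collisions in any $\phi\subseteq\pi^*$ have total weight at most $(1-0.45\delta)r|\phi|$.

Let $e(w)$ be the total weight of the collisions in $\pi^*$ that are early at $w$. Then $\sum_we(w)^2\le N_3+O(N_2/p)\le2C\epsilon r^3/\beta$. By Cauchy--Schwarz, the early collisions in any $\phi\subseteq\pi^*$ with $|\phi|>k_1$ have total weight at most $C'\sqrt\epsilon\,r|\phi|$. Here $C'$ does not depend on $\epsilon$.

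\subsection{From weights to information}

On $(0,1+\gamma_0]$ we have
\[
z^{1+\theta}-1-(1+\theta)(z-1)\le C_\theta(z\log z-z+1).
\]
Indeed, both sides and their first derivatives vanish at $1$, and the second derivatives are ordered. Condition on $\pi^*$. When a collision of weight $\omega$ forms in $\pi^*$, its factor $\ell$ therefore satisfies
\[
1\le\E_\cP[\ell^\theta\mid\pi^*,\text{past}]\le1+C_\theta I\omega .
\]
Select collisions by any rule that decides before seeing the later answer. Let $\Pi_t$ be the product of their factors and $\Sigma_t$ the sum of their weights. Then $\Pi_t^\theta e^{-C_\theta I\Sigma_t}$ is a supermartingale. With probability at least $1-e^{-y}$,
\begin{equation}\label{eq:super}
\log\Pi_t\le(C_\theta/\theta)I\Sigma_t+y/\theta\qquad\text{for all }t .
\end{equation}

Suppose that $\tau\le\sigma\wedge q$, so that $t_*=\tau-1$. Step $\tau$ adds to $\pi^*$ at most one collision, of weight $o(r)$, and it adds at most two elements to $\pi^*\cap\Omega_t$. We check that, outside an event of probability $o(1)$, all conditions for being alive still hold at time $\tau$. Recall that $Ir=\log n$.

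\emph{Global conditions.} Use~\eqref{eq:super} for all collisions, with $\theta=1$ and $y=\log n$. As $N_2\le Cr^2/\beta$, both conditions involving $K_0$ hold if $K_0$ is large.

\emph{Sets with $|\phi|>k_1$.} Number the elements of $\pi^*$ in the order in which they enter $\Omega_t$, and let $N=\lceil Cr/(\epsilon\beta)\rceil+2$. For each subset of $\{1,\dots,N\}$, select the late collisions whose ends both have numbers in that subset. Use~\eqref{eq:super} for these $2^N$ rules, with $y=N+\log n=O(r)$ and with $\theta$ so small that $C_\theta/\theta\le1+\delta/20$. The late collisions then contribute at most $(1-\delta/3)|\phi|\log n$ to $\log L_\tau(\phi)$.

Next, for each of the at most $n^k$ sets $\phi\subseteq\pi^*$ of size $k$, use~\eqref{eq:super} for the early collisions in $\phi$, with $\theta=48/\delta$ and $y=2k\log n$. If $\epsilon$ is small enough, they contribute at most $(\delta/12)k\log n$. Together, the two bounds give $L_\tau(\phi)\le n^{(1-\delta/4)|\phi|}$.

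\emph{Sets with $|\phi|=k\le k_1$.} Let $\theta=3/\eta$. Extend the design by inspecting the rest of $H_\phi$. Then $L_t(\phi)^\theta$ is a submartingale, and its final value is a product of $\binom k2$ independent factors. Its final mean is at most $(1+C_\theta I)^{k^2/2}\le n^{k/2}$. By Doob's inequality, $\max_tL_t(\phi)>n^{\eta k}$ has probability at most $n^{-5k/2}$. A union bound over $\phi\subseteq\pi^*$ applies.

So $\pi^*$ is alive at time $\tau$, a contradiction. Hence $\cP(\tau\le\sigma\wedge q)\le4\beta+o(1)$.\qed

\section{Proof of Lemma~\ref{lem:drift}}\label{app:B}

We may take $t=q$. By symmetry, it suffices to treat the indices $i$ for which $x_i$ is a slot of the first graph. Let $\bar\chi$ be the vector of the means $\E_\mu\chi_i$ over these indices.

\subsection{Properties of the transcript}

Let $J$ range over the dyadic subintervals of $\{1,\dots,2^{\lceil\log_2q\rceil}\}$. Each time lies in $O(\log n)$ of them. For an inspected slot $x$, let $\mathcal J(x)$ be a partition of $\{1,\dots,t(x)-1\}$ into $O(\log n)$ of them. Let $Z$ be the matrix with rows $v\in V_2$, columns $(v',J)$ and entries $\xi_{vv'}\one\{t(vv')\in J\}$. With $\cQ$-probability $1-o(1)$,
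\begin{equation}\label{eq:Z}
\|Z\|=\tO(\sqrt d),\qquad\|Z\|_F+\|Z^\top\one\|=\tO(\sqrt{nr}).
\end{equation}
The first bound is Lemma~\ref{lem:freedman}: the coefficients have norm $O(\sqrt{\log n})$, and both quadratic variations have norm $O(d\log n)$. The second is Markov's inequality, since both squared norms have mean $O(q\log n)$.

Put $k=\lfloor r\log^4n\rfloor$. A \emph{patch} is a pair $P=(T,T')$ of disjoint sets whose union is a partial alignment of size at most $k$. There are at most $n^{3k}$ patches. Define a vector $z^P$ by
\[
z^P(uu',J)=\xi_{vv'}\one\{t(vv')\in J\}\qquad\text{for }(u,v)\in T,\ (u',v')\in T',
\]
with all other coordinates zero. We call $vv'$ the image of $uu'$. Let $\langle z^P,z^{\tilde P}\rangle_{\ne}$ be the part of the inner product coming from slots with different images under $P$ and $\tilde P$. With $\cQ$-probability $1-o(1)$, all patches satisfy
\begin{equation}\label{eq:patch}
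\|z^P\|^2=\tO(r^2),\qquad|\langle z^P,z^{\tilde P}\rangle_{\ne}|=\tO(r^{7/4}).
\end{equation}
For the first bound, every set of $k$ vertices spans $O(pk^2+k\log n)$ edges, by Chernoff's inequality and a union bound. For the second, fix $P$ and $\tilde P$, and assign each term to its later answer. Each slot of the second graph is paired with at most two others. So the sum has the form in Lemma~\ref{lem:freedman}, with $O(k^2)$ nonzero scalar coefficients, each of size $\tO(p^{-1/2})$. Take $y=7k\log n$ and a union bound. The sum is $\tO(r^{3/2}p^{-1/2}+r/p)$, and $1/p=O(\sqrt r)$.

From now on, fix a transcript satisfying~\eqref{eq:Z} and~\eqref{eq:patch}.

\subsection{Reduction to a patch}

Let $\alpha$ be a unit vector indexed by the slots in $\Gamma_1\setminus H_\phi$, extended by zero. Our goal is to bound $\langle\alpha,\bar\chi\rangle$. Define a symmetric kernel on $\Omega$ by
\[
E((u,v),(u',v'))=\alpha_{uu'}\,\xi_{vv'}\one\{t(vv')<t(uu')\}.
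\]
For sets, let $E(T,T')$ be the sum of $E$ over $T\times T'$. By~\eqref{eq:Z}, $\|E\|_F=\tO(\sqrt{nr})$. For a partial alignment $T$ and sets $U\subseteq V_1$, $V\subseteq V_2$, we have
\begin{equation}\label{eq:E}
\sum_wE(w,T)^2=\tO(d),\qquad|E(U\times V,T)|=\tO(\sqrt d)\,\|Z^\top\one_V\| .
\end{equation}
To see this, let $b^u(v',J)=\alpha_{uu'}$ if $(u',v')\in T$ and $J\in\mathcal J(uu')$, and $b^u(v',J)=0$ otherwise. Then $E((u,v),T)=(Zb^u)_v$ and $\sum_u\|b^u\|^2=O(\log n)$, which gives the first bound. Each coordinate is nonzero in at most $d$ of the vectors $b^u$. So $\|\sum_{u\in U}b^u\|^2=\tO(d)$, which gives the second.

Split the vertices of $V_1$ not covered by $\phi$ into $U$ and $U'$ by fair coins, independent of $\pi$. Write $\pi_U$ for the restriction of $\pi$ to $U$. Then
\[
\langle\alpha,\bar\chi\rangle=2\,\E\,E(\pi_U,\pi\setminus\pi_U),
\]
where the expectation is over $\pi\sim\mu$ and the coins. Given $\pi$, the set $\pi U$ is a uniform subset of the vertices of $V_2$ not covered by $\phi$. Hence
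\[
\E\|Z^\top\one_{\pi U}\|^2\le\big(\|Z^\top\one\|+\|Z\|\sqrt{|\phi|}\big)^2+\|Z\|_F^2=\tO(nr),
\]
and the same holds for $U'$.

Both $U$ and $U'$ have at least $n/4$ elements, except with exponentially small probability. Fix such a split and work under $\nu_\phi$ for the moment. Let $y=2r\log^2n$. Given $\pi_{U'}$, apply Lemma~\ref{lem:perm} to $\pi_U$ and the function $E(\cdot,\pi\setminus\pi_U)$. It yields a set $S\subseteq\pi_U$ with $|S|\le21y$. Given $\pi_U$, apply the lemma to $\pi_{U'}$ and the function $E(\cdot,S)$, for each of the at most $(n+1)^{21y}$ possible sets $S$, with $30y\log n$ in place of $y$. It yields a set $S'\subseteq\pi_{U'}$. Then $P=(S,S'\cup\phi)$ is a patch, and by~\eqref{eq:E},
\[
\big|E(\pi_U,\pi\setminus\pi_U)-E(S,S'\cup\phi)\big|=\tO\Big(\sqrt{rd/n}+\frac{\sqrt d}{n}\big(\|Z^\top\one_{\pi U}\|+\|Z^\top\one_{\pi U'}\|\big)\Big).
\]
This construction fails with $\nu_\phi$-probability at most $10e^{-y}$, and so with $\mu$-probability at most $10e^{-y/2}$. On any failure, put $S=S'=\emptyset$. All the sums are bounded by a power of $n$, so failures are negligible. We conclude that
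\begin{equation}\label{eq:reduce}
\langle\alpha,\bar\chi\rangle\le2\,\E\,E(S,S'\cup\phi)+\tO(\sqrt{rd/n}).
\end{equation}

\subsection{Proof of part (i)}

Put $\hat\alpha(x,J)=\alpha_x\one\{J\in\mathcal J(x)\}$. Then $E(S,S'\cup\phi)=\langle\hat\alpha,z^P\rangle$ and $\|\hat\alpha\|=\tO(1)$. Let $(\tilde\pi,\tilde P)$ be an independent copy of $(\pi,P)$. Each slot in the support of $z^P$ has an end not covered by $\phi$. Given $(\pi,P)$, it therefore has the same image under $\tilde\pi$ with probability at most $2\kappa$. By~\eqref{eq:patch},
\[
\|\E z^P\|^2=\E\langle z^P,z^{\tilde P}\rangle=\tO(r^{7/4}+\kappa r^2).
\]
Maximizing~\eqref{eq:reduce} over $\alpha$ gives the same bound for $\|\bar\chi\|^2$. Since $\rho^2=\tO(1/r)$, part (i) follows.

\subsection{Proof of part (ii)}

Let $\kappa=n^{-1+c/2}$. If exactly one end of $x_i$ is covered by $\phi$, then $\mu(\chi_i\ne0)\le d\kappa$. If neither is, then $\mu(\chi_i\ne0)\le2q\kappa^2$. Both bounds are $O(n^{-c/2})$, which settles $h_t$.

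By Cauchy--Schwarz and~\eqref{eq:E},
\[
\E\,E(S,\phi)\le\Big(k\kappa\sum_wE(w,\phi)^2\Big)^{1/2}=\tO(\sqrt{r\kappa d}).
\]
It remains to bound $\E\,E(S,S')$. Condition on $U$. For $\cB\subseteq\Omega$, let $\Psi(\cB)$ be the maximum of $E(T,T')$ over partial alignments $T\subseteq\cB\cap(U\times V_2)$ and $T'\subseteq\cB\cap(U'\times V_2)$ of size at most $r$. The function $\Psi$ is nonnegative and increasing.

First let $\cB$ contain each element independently with probability $\kappa'$. For any $z>0$,
\[
\Psi(\cB)\le rz+\max_{T'}\sum_{w\in\cB\cap(U\times V_2)}(E(w,T')-z)_+ .
\]
Condition on $\cB\cap(U'\times V_2)$, which fixes the range of $T'$. Since $(x-z)_+\le x^2/(4z)$, each sum has mean $\tO(\kappa'd/z)$ by~\eqref{eq:E}. By Lemma~\ref{lem:sym} and Cauchy--Schwarz, the expected maximum of the centered sums is at most
\[
2\,\E\max_{T'}\sum_{w'\in T'}\ \sum_{w\in\cB\cap(U\times V_2)}\varepsilon_wE(w,w')\le2\sqrt r\,\kappa'\|E\|_F .
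\]
Optimizing $z$ gives
\[
\E\Psi(\cB)\le\Theta(\kappa')\triangleq(\log n)^{C}\sqrt r\,\big(\sqrt{\kappa'd}+\kappa'\sqrt{nr}\big)
\]
for a constant $C$. Note that $\Theta(x\kappa)\le x\Theta(\kappa)$ for $x\ge1$.

Now cut each of $S$ and $S'$, by a fixed rule, into $\tO(1)$ possibly empty pieces of size at most $k_0/4$. Let $T_0$ be the union of one piece of each. It is a subset of $\pi\setminus\phi$ of size at most $k_0/2$. So~\eqref{eq:spread} gives $\mathbb P(\psi\subseteq T_0)\le\kappa^{|\psi|}$ for every $\psi$.

Suppose that $\Psi(T_0)>z$ has probability $P_z>0$, where $z>0$. Conditioned on this event, $T_0$ satisfies the hypothesis of Lemma~\ref{lem:FKNP} with $\kappa/P_z$ and the family $\{\Psi>z\}$. That lemma and Markov's inequality give $z/2\le O(\log n/P_z)\,\Theta(\kappa)$. Thus $P_z=\tO(\Theta(\kappa)/z)$. As $\Psi$ is bounded by a power of $n$, integrating over $z$ yields $\E\Psi(T_0)=\tO(\Theta(\kappa))$.

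Summing over pairs of pieces, we get $\E\,E(S,S')\le\tO(\Theta(\kappa))$. By~\eqref{eq:sizes}, $\Theta(\kappa)=\tO(\sqrt r\,n^{-c/4})$. Now~\eqref{eq:reduce} gives $\rho^2\|\bar\chi\|^2=\tO(n^{-c/2})$.\qed

\section{Auxiliary lemmas}

The first lemma is the matrix Freedman inequality~\cite{Tro}, applied with $|\xi_x|\le p^{-1/2}$.

\begin{lemma}\label{lem:freedman}
Let $M_i$ be $n_1\times n_2$ matrices, each determined by the first $i-1$ answers. Suppose that $\|M_i\|\le b$, $\|\sum_iM_iM_i^\top\|\le v$ and $\|\sum_iM_i^\top M_i\|\le v$ always hold. Then, with $\cQ$-probability at least $1-(n_1+n_2)e^{-y}$,
\[
\Big\|\sum_i\xi_{x_i}M_i\Big\|\le\sqrt{2vy}+by/\sqrt p .
\]
\end{lemma}

\begin{lemma}\label{lem:perm}
Let $\pi$ be a uniform bijection between sets $U,V$ of size $N$, let $f:U\times V\to\mathbb R$, and let $y\ge1$. With probability at least $1-5e^{-y}$, there is a set $S\subseteq\pi$ with $|S|\le21y$ and
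\[
\Big|\sum_{w\in\pi\setminus S}f(w)-\frac1N\sum_{w\in U\times V}f(w)\Big|=O\big(\|f\|_2\sqrt{y/N}\big).
\]
\end{lemma}

\begin{proof}
Call $w$ heavy if $|f(w)|>\|f\|_2/\sqrt{Ny}$, and let $S$ be the set of heavy elements of $\pi$. There are at most $Ny$ heavy elements. So for $l=\lceil e^3y\rceil$,
\[
\mathbb P(|S|\ge l)\le(eNy/l)^l(e/N)^l\le e^{-y}.
\]
Heavy elements contribute at most $\|f\|_2\sqrt{y/N}$ to $N^{-1}\sum|f|$. Let $f_0$ be $f$ with its heavy entries set to zero. By~\cite[Theorem 4.3]{BDR}, with probability at least $1-4e^{-y}$ the sum $\sum_{w\in\pi}f_0(w)$ is within $O(\|f_0\|_2\sqrt{y/N}+\|f_0\|_\infty y)$ of its mean.
\end{proof}

\begin{lemma}[Symmetrization and contraction {\cite[Chapter 11]{BLM}}]\label{lem:sym}
Let $(X_{w,T})_T$ be finite-dimensional bounded random vectors, independent over finitely many $w$. Let $\varepsilon_w$ be independent uniform signs, and let $\varphi$ be $1$-Lipschitz with $\varphi(0)=0$. Then
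\[
\E\max_T\sum_w\big(\varphi(X_{w,T})-\E\varphi(X_{w,T})\big)\le2\,\E\max_T\sum_w\varepsilon_wX_{w,T}.
\]
\end{lemma}

The last lemma is~\cite[Theorem 1.1]{FKNP}, since its hypothesis forces the fractional expectation threshold of $\mathcal F$ to be at most $\kappa$.

\begin{lemma}\label{lem:FKNP}
There is an absolute constant $C$ with the following property. Let $\mathcal F$ be an increasing family of subsets of $\Omega$. Suppose that some random member $T$ of $\mathcal F$ satisfies $\mathbb P(\psi\subseteq T)\le\kappa^{|\psi|}$ for all $\psi$. Then a set containing each element independently with probability $\min\{1,C\kappa\log|\Omega|\}$ lies in $\mathcal F$ with probability at least $1/2$.
\end{lemma}

\end{document}
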